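# A Short Proof of the Convergence Rate of the Relaxed Variable Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyang, Ou, Hwang, Chen, and Chang stated that, for a suitable exponent, the pointwise mean square error (MSE) of their relaxed variable kernel density estimator converges at a rate arbitrarily close to $O(n^{-1})$ in every dimension. This paper gives a short proof that evaluates neither the mean nor the variance of the estimator. As in the original analysis, the pilot estimate is treated as a fixed function, and the exponent depends on the unknown density, the point of interest, and $n$. We assume that the density and the pilot lie between positive constants near that point. A separate argument proves the rate for the $k$-th nearest neighbor pilot computed from the same sample, for every fixed $k\ge2$. The kernels are then dependent, which the original proof does not take into account.

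**Keywords:** kernel density estimation, variable kernel density estimation, pointwise mean square error, zero bias, nearest neighbors.

## I. INTRODUCTION

Kernel density estimation approximates an unknown probability density $f$ on $\mathbb R^m$ by placing a kernel at each of $n$ independent sampling instances $s_1,\dots,s_n$. With Gaussian kernels of a common width and a twice continuously differentiable density, the usual balance between bias and variance gives a pointwise MSE of $O(n^{-4/(m+4)})$ [10]. This rate deteriorates quickly as $m$ grows.

The variable kernel density estimator [2] gives each kernel its own width $\sigma_i$. Oyang et al. [8] relaxed it by replacing the dimension $m$ in the normalizing factor with a real parameter $\alpha>0$:

$$\hat f(v)=\frac1n\sum_{i=1}^n\frac{1}{(\sqrt{2\pi}\,\sigma_i)^{\alpha}}\exp\left(-\frac{\|v-s_i\|^2}{2\sigma_i^2}\right).\tag{1}$$

Their main result [8, Theorem 3] states that, for large $n$, some $\hat\alpha\in(m-1,m+1)$ makes the MSE at a given point $O(n^{-1+\eta})$. Here $\eta\to0$ as a parameter $h$ governing the widths tends to infinity.

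The proof in [8] derives asymptotic formulas for the first and second moments of a kernel, each time replacing a Gaussian of location-dependent width by a Dirac delta function. It then compares the two moments to obtain the variance. This paper shows that neither formula is needed. Crude bounds already force the mean to cross the true value as $\alpha$ varies. At the crossing, each kernel is a nonnegative random variable with a known mean, so its height bounds its variance.

Section II reviews related works. Section III contains the complete short proof. Section IV extends the result to the nearest neighbor pilot, and Section V concludes. The appendices are used only for the extension.

## II. RELATED WORKS

The closest work is [8], and we keep its idea of applying the intermediate value theorem to $\alpha$. Exact cancellation of the bias by tuning the width was studied earlier by Hazelton [6] and by Sain and Scott [9], who obtain the rate $O(n^{-1})$ where the density is convex. A later article by Oyang et al. [7] treats a different kernel and the rate $O(n^{-2/3})$. We know of no other proof of the theorem in [8]. Bounding the second moment of a nonnegative variable by its supremum times its mean is a standard device. Our observation is that, at zero bias, it replaces the whole variance analysis.

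Variable widths raise two known difficulties. First, distant instances with wide kernels can affect the estimate, as Terrell and Scott [13] emphasized. We control them with a bound that holds for every width. Second, an estimator with a fixed pilot function differs from one whose pilot is computed from the data; see, for example, Giné and Sang [5]. For the latter, we combine the Efron–Stein inequality [1, 3] with the cone argument of Stone [12]. This is an established way to bound the variance of nearest neighbor statistics [4, 11].

## III. THE CONVERGENCE RATE OF THE RELAXED MODEL

By translation, we take the point of interest to be the origin, and we assume throughout that $0<f(0)<\infty$. Let $p_i$ be the pilot estimate of $f(s_i)$, and fix $h>0$. The widths in equation (1) are

$$\sigma_i=\beta\,(np_i)^{-1/\alpha},\qquad \beta=b_n\,n^{h/(\alpha(h+1))},$$

where $b_n$ stays between two positive constants. This is the scaling used in the calculations of [8], which require both the factor $n$ in $\sigma_i$ and this exact order of $\beta$. With $N=n^{1/(h+1)}$, we have

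$$\hat f(0)=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=\frac{e^{-\|s_i\|^2/(2\sigma_i^2)}}{(\sqrt{2\pi}\,\sigma_i)^\alpha},\qquad \sigma_i=b_n(Np_i)^{-1/\alpha}.$$

We set $Y_i=0$ if $p_i=0$, and write $\mu(\alpha)=E[Y_1]=E[\hat f(0)]$.

Let $I=[m-\frac14,m+\frac14]$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $n$ or on $\alpha\in I$. Both $e^{-u^2/2}$ and $u^\alpha e^{-u^2/2}$ are bounded for $u\ge0$. Taking $u=\|s_i\|/\sigma_i$ gives

$$0\le Y_i\le C\min\{Np_i,\ \|s_i\|^{-\alpha}\}.\tag{2}$$

In this section, as in the proofs of [8], the pilot is a function of the location alone.

**Assumption A.** We have $p_i=g(s_i)$ for a fixed measurable function $g:\mathbb R^m\to[0,\infty)$. Both $f$ and $g$ lie between two positive constants on some ball $B$ centered at the origin.

The second condition holds whenever $f$ and $g$ are positive and continuous at the origin, which the delta function steps of [8] implicitly use. Applying the first bound in (2) inside $B$ and the second outside $B$, we get

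$$0\le Y_1\le CN.\tag{3}$$

**Theorem 1.** Under Assumption A, for all sufficiently large $n$, there exists $\hat\alpha\in I$ such that $E[\hat f(0)]=f(0)$.

**Proof.** By (3) and bounded convergence, $\mu$ is continuous on $I$ for each $n$.

Let $\alpha=m-\frac14$. For each fixed $s_1\ne0$, we have $Y_1\to0$ as $n\to\infty$, since either $\sigma_1\to0$ or $Y_1=0$. Moreover, $Y_1\le C\|s_1\|^{-\alpha}$, which has finite expectation because $\alpha<m$ and $f$ is bounded on $B$. By dominated convergence, $\mu(\alpha)\to0$.

Let $\alpha=m+\frac14$. For large $n$, the event $\|s_1\|\le N^{-1/\alpha}$ has probability at least $cN^{-m/\alpha}$. On this event, $cN^{-1/\alpha}\le\sigma_1\le CN^{-1/\alpha}$, so $Y_1\ge cN$. Hence $\mu(\alpha)\ge cN^{1-m/\alpha}\to\infty$.

The intermediate value theorem now gives $\hat\alpha$. $\square$

The main theorem of [8] follows at once.

**Theorem 2.** Under Assumption A, for every $h>0$ and all sufficiently large $n$, there exists $\hat\alpha\in I\subset(m-1,m+1)$ such that

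$$\mathrm{MSE}[\hat f(0)]\le C\,n^{-1+\eta},\qquad \eta=\frac1{h+1}.$$

**Proof.** Take $\hat\alpha$ from Theorem 1. The $Y_i$ are independent and identically distributed with mean $f(0)$. By (3),

$$\mathrm{MSE}[\hat f(0)]=\frac{\mathrm{Var}[Y_1]}n\le\frac{E[Y_1^2]}n\le\frac{CN\,E[Y_1]}n=Cf(0)\,n^{-1+1/(h+1)}.\qquad\square$$

Three remarks relate this statement to the original.

1) *The exponent.* The theorem in [8] asks only that $\eta\to0$ as $h\to\infty$, while its proof arrives at $\eta=(2-m/\hat\alpha)/(h+1)$. That value also follows from (2) and (3). Since $2\alpha>m$, rescaling $z$ by $N^{-1/\alpha}$ gives

$$E[Y_1^2]\le C+C\int_{\mathbb R^m}\min\{N^2,\|z\|^{-2\alpha}\}\,dz\le CN^{2-m/\alpha}.$$

2) *The local condition.* The hypothesis $0<f(0)<\infty$ printed in [8] does not suffice by itself. Let $g\equiv1$ and $f(0)=1$, and let $f$ vanish elsewhere on a ball about the origin. Then almost surely $\hat f(0)\le CN\exp(-cN^{2/(m+1)})$ for all $\alpha\in(m-1,m+1)$, so the MSE tends to $1$.

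3) *The choice of $\hat\alpha$.* Here and in [8], $\hat\alpha$ depends on $f$, on $n$, and on the point. Indeed, the proof of Theorem 1 works with any positive target in place of $f(0)$. The theorem does not provide a rule for selecting $\hat\alpha$ from data.

## IV. IMPLEMENTATION WITH THE NEAREST NEIGHBOR PILOT

For implementation, equation (6) of [8] proposes the pilot

$$p_i=\frac{k+1}{n\,V_m\,R_k(s_i)^m},\tag{4}$$

where $V_m$ is the volume of the unit ball and $R_k(s_i)$ is the distance from $s_i$ to its $k$-th nearest neighbor among the other instances. The $Y_i$ are now dependent, so their variances cannot simply be added as in [8, Appendix B]. Inequality (2) still holds, however, and leads to the claimed rate.

**Theorem 3.** Let $f$ lie between two positive constants on a ball $B$ centered at the origin, and let $p_i$ be given by (4) with fixed $k\ge2$. For every $h>0$ and all sufficiently large $n$, there exists $\hat\alpha\in I$ such that $E[\hat f(0)]=f(0)$ and

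$$\mathrm{MSE}[\hat f(0)]\le C\,n^{-1+\eta},\qquad\eta=\frac{2-m/\hat\alpha}{h+1}\le\frac{6}{5(h+1)}.$$

**Proof.** Appendix A gives an $\hat\alpha\in I$ with zero bias. Appendix B shows that $\mathrm{Var}[\hat f(0)]\le CN^{2-m/\alpha}/n$ for all $\alpha\in I$. Finally, $m/\hat\alpha\ge\frac45$. $\square$

We claim no rate for $k=1$. In that case the MSE is infinite for every $\alpha\ge m$, as shown at the end of Appendix B. We also do not treat the further modifications of (4) used in the experiments of [8].

## V. CONCLUSION

For a fixed pilot, with the density and the pilot bounded above and away from zero near the point of interest, the convergence rate rests on two facts. The mean of the estimator crosses the true value as $\alpha$ runs through $I$, and each kernel contributes a value between $0$ and $Cn^{1/(h+1)}$. No smoothness and no asymptotic moment formula are required. With standard nearest neighbor tools, the result extends to the pilot (4) for fixed $k\ge2$.

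## APPENDIX A

**Zero bias in Theorem 3.**

Condition on $s_1=z$, and let $u>0$. Let $X$ count the other instances in the closed ball of volume $(k+1)/(nu)$ centered at $z$. Then $X$ is binomial, with mean $\lambda$ say, and $p_1\ge u$ exactly when $X\ge k$. Since $k\ge2$, a union bound over pairs gives the first inequality below. Chebyshev's inequality gives the second:

$$P(p_1\ge u\mid z)\le\lambda^2,\qquad\quad P(p_1<u\mid z)\le4/\lambda\ \text{ if }\lambda\ge2k.\tag{5}$$

If the counting ball lies in $B$, then $c/u\le\lambda\le C/u$. Fix $u_0\in(0,1]$ with $c/u_0\ge\max\{2k,16\}$. Let $B'$ be the ball concentric with $B$ of half its radius. For large $n$, the counting ball lies in $B$ for all $z\in B'$ and $u\ge u_0$. Hence, for $z\in B'$ and a sufficiently large constant $u_1$,

$$P(p_1\ge u\mid z)\le Cu^{-2}\ \text{ for }u\ge1,\qquad\quad P(u_0\le p_1\le u_1\mid z)\ge\tfrac12.\tag{6}$$

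We now repeat the three steps in the proof of Theorem 1.

By (2), $Y_1\le C+CNp_1\mathbf 1\{s_1\in B'\}$. This bound does not involve $\alpha$ and is integrable by (6). Thus $\mu$ is continuous on $I$.

Let $\alpha=m-\frac14$, and take $u=N^{-1/2}$. The counting ball shrinks to $z$. By the Lebesgue differentiation theorem, $\lambda\sim(k+1)f(z)N^{1/2}\to\infty$ for almost every $z$ with $f(z)>0$. By (5) and bounded convergence, $P(p_1<N^{-1/2})\to0$. Therefore $\sigma_1\to0$ in probability, and so $Y_1\to0$ in probability. Domination by $C\|s_1\|^{-\alpha}$ gives $\mu(\alpha)\to0$.

Let $\alpha=m+\frac14$. By (6), for large $n$ the event $\{\|s_1\|\le N^{-1/\alpha},\ u_0\le p_1\le u_1\}$ has probability at least $cN^{-m/\alpha}$. On this event $Y_1\ge cN$, so $\mu(\alpha)\to\infty$.

The intermediate value theorem gives $\hat\alpha$. $\square$

## APPENDIX B

**The variance in Theorem 3.**

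Put $W_i=\min\{Np_i,\|s_i\|^{-\alpha}\}$. The event $W_1>y$ requires both $\|s_1\|<y^{-1/\alpha}$ and $p_1>y/N$. For $y$ above a constant, the first condition places $s_1$ in $B'$, and (6) gives

$$P(W_1>y)\le Cy^{-m/\alpha}\min\{1,(N/y)^2\}.$$

Since $\frac45\le m/\alpha\le\frac43$,

$$E[W_1^2]\le C+C\int_0^Ny^{1-m/\alpha}\,dy+CN^2\int_N^\infty y^{-1-m/\alpha}\,dy\le CN^{2-m/\alpha}.\tag{7}$$

We use the Efron–Stein inequality in the following form [1, Theorem 3.1]. If $S,S_1,\dots,S_n$ are square-integrable functions of independent variables $s_1,\dots,s_n$, and $S_j$ does not depend on $s_j$, then

$$\mathrm{Var}[S]\le\sum_{j=1}^nE[(S-S_j)^2].$$

Let $S=\sum_iY_i$. Obtain $S_j$ by deleting $s_j$ and recomputing the neighbor distances, keeping the numbers $n$ and $\beta$ in the formulas unchanged. Ties among distances have probability zero. Let $D_j$ consist of $j$ and all $i$ for which $s_j$ is among the $k$ nearest neighbors of $s_i$.

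Only the terms indexed by $D_j$ change. Deletion cannot increase any remaining $p_i$, so by (2) the old and new values of term $i$ both lie in $[0,CW_i]$. Hence

$$|S-S_j|\le C\sum_{i\in D_j}W_i.$$

Each $i$ belongs to exactly $k+1$ of the sets $D_j$. We also have $|D_j|\le C$. To see this, cover $\mathbb R^m$ by finitely many cones with vertex $s_j$, their number depending only on $m$, such that any two rays in one cone meet at an angle below $60^\circ$. If $x,y$ lie in one cone and $0<\|x-s_j\|\le\|y-s_j\|$, the law of cosines gives $\|y-x\|<\|y-s_j\|$. Thus, in each cone, only the $k$ other instances closest to $s_j$ can have $s_j$ among their $k$ nearest neighbors.

The Efron–Stein inequality, the Cauchy–Schwarz inequality, and (7) now give

$$\mathrm{Var}[\hat f(0)]=\frac{\mathrm{Var}[S]}{n^2}\le\frac C{n^2}\sum_{j=1}^n\sum_{i=1}^n E\big[W_i^2\,\mathbf 1\{i\in D_j\}\big]\le\frac Cn\,E[W_1^2]\le\frac{CN^{2-m/\alpha}}n.\qquad\square$$

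**The case $k=1$.** Fix $n\ge2$ and $\alpha\ge m$, and allow $c$ to depend on both. For small $\varepsilon$, consider the event that $\|s_1\|\le\varepsilon^{1/\alpha}$, that $\varepsilon<\|s_2-s_1\|^m\le2\varepsilon$, and that all other instances lie outside $B'$. It has probability at least $c\,\varepsilon^{1+m/\alpha}$, and on it $Y_1\ge c/\varepsilon$. These events are disjoint for $\varepsilon=2^{-\ell}$, and each contributes at least $c\,\varepsilon^{m/\alpha-1}\ge c$ to $E[Y_1^2]$. Since $\hat f(0)\ge Y_1/n$, the MSE is infinite.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[2] L. Breiman, W. Meisel, and E. Purcell, "Variable kernel estimates of multivariate densities," *Technometrics*, vol. 19, pp. 135-144, 1977.

[3] B. Efron and C. Stein, "The jackknife estimate of variance," *The Annals of Statistics*, vol. 9, pp. 586-596, 1981.

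[4] D. Evans, "A law of large numbers for nearest neighbour statistics," *Proceedings of the Royal Society A*, vol. 464, pp. 3175-3192, 2008.

[5] E. Giné and H. Sang, "Uniform asymptotics for kernel density estimators with variable bandwidths," arXiv:1007.4350, 2010.

[6] M. L. Hazelton, "Bias annihilating bandwidths for kernel density estimation at a point," *Statistics & Probability Letters*, vol. 38, pp. 305-309, 1998.

[7] Y.-J. Oyang, D. T.-H. Chang, Y.-Y. Ou, H.-G. Hung, C.-P. Wu, and C.-Y. Chen, "Supervised machine learning with a novel kernel density estimator," arXiv:0709.2760, 2007.

[8] Y.-J. Oyang, Y.-Y. Ou, S.-C. Hwang, C.-Y. Chen, and D. T.-H. Chang, "Data classification with a relaxed model of variable kernel density estimation," *Proceedings of the International Joint Conference on Neural Networks*, vol. 5, pp. 2831-2836, 2005.

[9] S. R. Sain and D. W. Scott, "Zero-bias locally adaptive density estimators," *Scandinavian Journal of Statistics*, vol. 29, no. 3, pp. 441-460, 2002.

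[10] B. W. Silverman, *Density Estimation for Statistics and Data Analysis*, Chapman and Hall, London, 1986.

[11] S. Singh and B. Póczos, "Analysis of k-nearest neighbor distances with application to entropy estimation," arXiv:1603.08578, 2016.

[12] C. J. Stone, "Consistent nonparametric regression," *The Annals of Statistics*, vol. 5, pp. 595-620, 1977.

[13] G. R. Terrell and D. W. Scott, "Variable kernel density estimation," *The Annals of Statistics*, vol. 20, no. 3, pp. 1236-1265, 1992.
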